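# Square-Root History Bases: Sharp Fixed-Momentum Thresholds for Compact Core Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

StructMuon distributes Muon by sending an $r\times r$ core in bases built from optimizer history, together with an $\alpha$-contractive residual under error feedback. Its stationarity bound contains the gradient mass $R_T$ that the bases miss. Does $R_T$ decay when the momentum $\beta$ is fixed? We settle this open question. For a block of width $\kappa^2$ and $\alpha\le1/2$, decay is guaranteed precisely when $1-\beta$ is below a threshold of order $\alpha/\kappa$. For every fixed $\beta$, the method can diverge on a smooth convex problem with exact gradients and Top-$k$ residuals. We propose square-root history bases, which keep the payload, need no SVD, and raise the threshold to order $\min\{\alpha,\sqrt{\alpha r}/\kappa\}$. For $r\lesssim\alpha\kappa^2$, no basis rule does better by more than a constant. Below the threshold, our stationarity bound contains no $R_T$, and its compression term has the optimal leading constant.

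## 1 Introduction

Muon (Jordan et al., 2024) moves each weight matrix along the polar factor of its momentum. In data-parallel training, forming that momentum requires dense communication. StructMuon (Anonymous, 2026) instead sends a small core, in bases that all workers can compute, and compresses the remainder with error feedback.

For one block and stepsize $T^{-1/2}$, Theorem 1 of that paper bounds the average nuclear gradient norm by
$$
O(T^{-1/2})+C\sigma+\frac{4\kappa\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}\,(R_T+\zeta). \tag{1}
$$
Here $\sigma$ measures noise and $\zeta$ measures heterogeneity. The term $R_T$ depends on the trajectory and can be as large as the quantity being bounded. So (1) need not imply convergence even when $\sigma=\zeta=0$, and its authors leave the decay of $R_T$ at fixed $\beta$ open. When does fixed momentum suffice, and how much can the bases help?

Error feedback makes the momentum correct on average. Its fluctuations, however, can reverse many small singular directions, and orthogonalization gives each of them full weight. These fluctuations are driven by the omitted gradient, which accumulates in memory for about $1/\alpha$ steps.

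We propose to sample the bases so that the core space contains an unbiased estimate of the momentum. The omitted part of the momentum then acts as centered noise, and accumulates by a factor $1/\sqrt\alpha$ instead of $1/\alpha$.

Under the assumptions of (1), our contributions are:

- **Convergence theory.** For unmodified StructMuon, we reduce all three nonvanishing terms of (1) and remove $R_T$ under an explicit condition. A matching example shows that the remaining compression term has the optimal leading constant.
- **The fixed-momentum threshold.** We locate the threshold for the decay of $R_T$ within a factor $1.3$ as $\beta\to1$ and $\kappa\to\infty$. For heavy-ball momentum we obtain the exact constant. We also give a Top-$k$ counterexample for every $\beta$.
- **Optimal history bases.** For $r\lesssim\alpha\kappa^2$, square-root bases enlarge the admissible $1-\beta$ by a factor of order $\sqrt{r/\alpha}$, with no low-rank assumption on the objective. A lower bound for all basis rules matches this gain.

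## 2 Related Work

Error feedback goes back to Seide et al. (2014). Stich & Karimireddy (2020) showed for SGD that centered noise accumulates in memory more slowly than bias, a fact we use. EF21-Muon (Gruntkowska et al., 2025) avoids a heterogeneity term through a different recursion, assuming that every local objective is smooth. He et al. (2023) obtain nearly optimal Euclidean rates with several compression rounds per update. Our results concern the classical recursion at fixed momentum, rather than minimax rates over all algorithms.

The strongest earlier bound we know for this recursion is Theorem 2 in the appendix of Anonymous (2026). For one block, its compression term is
$$
\frac{8\kappa(1-\beta)\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}\,(R_T+\zeta+\sigma). \tag{2}
$$
This already allows $R_T$ to be absorbed when $1-\beta\lesssim\alpha/\kappa$. It does not show whether that restriction is necessary or whether other bases can lift it. We retain its idea of telescoping the memory inside the momentum. We add a frequency-domain gain bound in the spirit of Lessard et al. (2016).

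Karimireddy et al. (2019) showed that skewed noise can reverse sign descent, and our lower bounds make the compressor generate such skew. Smirnova & Kravatskiy (2026) give linear counterexamples for sign-compressed Muon and show that error feedback on Muon's output can fail. Our examples apply error feedback to its input. The variance scale $\|Z\|_*^2/r$ for unbiased low-rank estimates is familiar from ATOMO (Wang et al., 2018). Compressing relative to a gradient estimate appears in DIANA (Mishchenko et al., 2019). In our method, the choice of bases supplies such an estimate implicitly.

## 3 The Proposed Algorithm

### 3.1 Core communication with error feedback

Algorithm 1 is StructMuon with one round per update and the exact polar map, which is the setting of (1). We leave the basis rule open. Operations act blockwise, and $\mathcal C_t$ denotes compression followed by decoding. The map $\operatorname{polar}$ replaces all nonzero singular values by one. The bases have $r$ orthonormal columns and define
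$$\Pi_t(X)=U^t(U^t)^\top XV^t(V^t)^\top .$$

**Algorithm 1.** Set $H_i^0=M^0=0$, and let $U^0,V^0$ be the first $r$ identity columns. For $t=0,1,\dots$:

1. Worker $i\in[N]$ draws a gradient $G_i^t$ and forms $\Delta_i^t=G_i^t+H_i^t$.
2. It sends its core and compressed residual, which determine $\widehat\Delta_i^t=\Pi_t\Delta_i^t+\mathcal C_t((I-\Pi_t)\Delta_i^t)$. It keeps $H_i^{t+1}=\Delta_i^t-\widehat\Delta_i^t$.
3. With $\widehat\Delta^t=N^{-1}\sum_i\widehat\Delta_i^t$, set $M^{t+1}=\beta M^t+\widehat\Delta^t$ and $Z^t=(1-\beta)(\widehat\Delta^t+\beta M^{t+1})$.
4. Set $Q^t=\operatorname{polar}(Z^t)$ and $X^{t+1}=X^t-\eta_tQ^t$.
5. Choose $U^{t+1},V^{t+1}$.

StructMuon uses *row bases*. For a fixed set $\mathcal I$ of $r$ rows, these are $V^{t+1}=\operatorname{qf}((Z^t_{\mathcal I,:})^\top)$ and $U^{t+1}=\operatorname{qf}(Q^tV^{t+1})$. Here $\operatorname{qf}$ is the thin Householder QR factor. Its range contains that of its input, and $\operatorname{qf}(0)$ is the first $r$ identity columns.

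### 3.2 Square-root history bases

The matrix $(Q^t)^\top Z^t$ is positive semidefinite. Factor it as $KK^\top$, for example by Cholesky factorization. Draw a fresh standard Gaussian matrix $\Omega$ with $r$ columns from a shared seed, and set
$$
V^{t+1}=\operatorname{qf}(K\Omega),\qquad U^{t+1}=\operatorname{qf}(Q^tV^{t+1}). \tag{3}
$$
The pairing through $Q^t$ is StructMuon's. Only the right basis changes, and no basis is transmitted.

**Proposition 1 (An unbiased estimate inside the core).** *For each block, there is a random matrix $\widehat Z^t$ such that*
$$
\Pi_{t+1}\widehat Z^t=\widehat Z^t,\qquad \mathbb E_\Omega\widehat Z^t=Z^t,\qquad \mathbb E_\Omega\|\widehat Z^t-Z^t\|_F^2\le 2\|Z^t\|_*^2/r .
$$

## 4 Theory

### 4.1 Setup and assumptions

Let $f=N^{-1}\sum_if_i$ have infimum $f^\star>-\infty$ on tuples of $B$ blocks of sizes $m_b\times n_b$. Write
$$
\|X\|=\max_b\|X^{(b)}\|_{2\to2},\qquad \Phi(X)=\sum_b\|X^{(b)}\|_*,\qquad \kappa^2=\sum_b\min\{m_b,n_b\}.
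$$
Then $\Phi$ is dual to $\|\cdot\|$, and $\|X\|_F\le\Phi(X)\le\kappa\|X\|_F$. For a family $Y=(Y_i)$ indexed by workers, let $\bar Y$ be its mean and put $\|Y\|_N^2=N^{-1}\sum_i\|Y_i\|_F^2$.

Let $\mathcal F_t$ be the history, including $\Pi_t$, before gradients are drawn at step $t$. Decompose
$$
G_i^t=\nabla_t+\Lambda_i^t+\xi_i^t,\qquad \nabla_t=\nabla f(X^t),\qquad \Lambda_i^t=\nabla f_i(X^t)-\nabla_t .
$$

**Assumption 1 (Contraction).** Conditionally on everything preceding compression, $\mathbb E\|R-\mathcal C_t(R)\|_F^2\le(1-\alpha)\|R\|_F^2$, where $\alpha\in(0,1]$.

**Assumption 2 (Noise).** $\mathbb E[\xi_i^t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_i^t\|_F^2\mid\mathcal F_t]\le\sigma^2$.

**Assumption 3 (Heterogeneity).** $\|\Lambda^t\|_N\le\zeta$.

**Assumption 4 (Smoothness).** $\Phi(\nabla f(X)-\nabla f(Y))\le L\|X-Y\|$.

The assumptions of Anonymous (2026) imply these with $L=BL_{\max}$, and our $\kappa$ is at most their $\sqrt B\kappa_{\max}$. Let $\bar\sigma^2$ bound $\mathbb E[\|\bar\xi^t\|_F^2\mid\mathcal F_t]$. One may always take $\bar\sigma=\sigma$, and $\bar\sigma=\sigma/\sqrt N$ for independent workers.

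### 4.2 Nonconvex convergence

We first extend Cantelli's inequality from signs to polar factors. Put
$$\chi_0=\Big(\frac{1+\sqrt5}{2}\Big)^{5/2}\approx3.3302 .$$
All proofs are in the appendix.

**Lemma 1 (Alignment of a random polar factor).** *Let $Z$ be a random tuple with mean $G$, and let $e^2=\mathbb E\|Z-G\|_F^2$. Then*
$$
\mathbb E\langle G,\operatorname{polar}(Z)\rangle\ge\|G\|_F-(1+\kappa/\chi_0)\,e .
$$

Set $c=\sqrt{1-\alpha}$ and define
$$
\Gamma=\frac{2(1-\beta)(1+2\beta)}{1+\beta}\le3(1-\beta),\qquad \mu=\frac{\Gamma c}{\alpha},\qquad \lambda=\frac{2(1-\beta^2)c}{1-c},
$$
$$
\mathcal N=\mu\sqrt{\zeta^2+\alpha\sigma^2}+\sqrt{1-\beta^2}\,\bar\sigma .
$$
With $H_T=\sum_{t<T}\eta_t$, the stationarity measure, omitted gradient and optimization error are
$$
\bar\Phi_T=\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\Phi(\nabla_t),\qquad
R_T=\frac1{H_T}\sum_{t<T}\eta_t\,\mathbb E\|(I-\Pi_t)\nabla_t\|_F,
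$$
$$
\mathcal E_T=\frac{f(X^0)-f^\star+\eta_0(\Phi(\nabla_0)+\mathcal N)+L\sum_{t<T}\eta_t^2}{H_T}.
$$
Note that $R_T\le\bar\Phi_T$, and that $\eta_t=T^{-1/2}$ gives $\mathcal E_T=O(T^{-1/2})$.

**Theorem 1 (Nonconvex convergence).** *Let Assumptions 1–4 hold, let $\beta\in[0,1)$, and let the stepsizes be deterministic, positive and nonincreasing. For each $\delta>0$ there is $C=C(\alpha,\beta,\kappa,r,\delta)$ such that the following hold for all $T\ge1$.*

*(a) For any basis rule,*
$$
\bar\Phi_T\le(1+\delta)\,\kappa\,(\mathcal N+\lambda R_T)+C\mathcal E_T .
$$

*(b) For any basis rule, if $\theta:=\mu(1+\kappa/\chi_0)<1$, then*
$$
\bar\Phi_T\le(1+\delta)\,\frac{\kappa\,\mathcal N}{1-\theta}+C\mathcal E_T . \tag{4}
$$

*(c) For square-root bases, (4) also holds with $\theta:=2\mu\big(1+\kappa\sqrt{2\alpha/r}\big)$, provided this number is less than one.*

**Remark 1 (Comparison).** Each nonvanishing term in (a) tends to zero as $\beta\to1$, whereas the coefficient of $R_T+\zeta$ in (1) does not. For $\beta=0.95$ and small $\alpha,\delta$, the coefficient of $\zeta$ is about 54 times smaller than in (1) and five times smaller than in (2). The interaction of noise and compression improves in order, from $(1-\beta)\sigma/\alpha$ in (2) to $(1-\beta)\sigma/\sqrt\alpha$.

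**Remark 2 (A dimension-free condition).** If $r\ge\alpha\kappa^2$, part (c) applies whenever $1-\beta\le\alpha/15$. For Top-$k$ on one $m\times n$ block, this rank condition is only $r\ge k/\max\{m,n\}$.

### 4.3 Matching lower bounds

An *instance* is a one-block problem satisfying Assumptions 1–4, with $f$ convex, together with a starting point. We say the algorithm *diverges* on it if $\sigma=\zeta=0$ and, for all stepsizes in $(0,1]$:

- $R_T$ stays above a positive constant;
- $f(X^T)\to\infty$ whenever $H_T\to\infty$.

Define
$$
\tau_\beta^2=\frac{1+\beta^2}{(1+\beta)^2+\beta^2}+\frac{(1+\beta)^2}{4(1+2\beta)^2}\le\frac54 .
$$

**Theorem 2 (Lower bounds).** *Fix $\beta\in[0,1)$, $r\ge1$, $\alpha\in(0,1)$ and a positive multiple $d$ of four. Statements about row bases hold for any given row set.*

*(a) For even $N$ and $\zeta+\sigma>0$, there is an instance with $\kappa^2=d+r+2$ and independent worker noise on which row bases give*
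$$\bar\Phi_T=\sqrt d\,\mu\sqrt{\zeta^2+\alpha\sigma^2}$$
*for all $T$ and all stepsizes in $(0,1]$.*

*(b) If $(1-\beta)\sqrt d\,c/\alpha>2\tau_\beta$, row bases diverge on an instance with $\kappa^2=d+r+1$.*

*(c) If $\alpha\le1/2$, $d\ge8r/\alpha$ and $(1-\beta)\sqrt{d/(\alpha r)}\ge13$, there is one instance with $\kappa^2=d+\lceil r/\alpha\rceil$ on which every basis rule diverges.*

*(d) Let $q\equiv2\pmod3$ be a prime power with $q(1-\beta)>4$. With Top-$k$ residuals and $k=q^2(q^2+2)/3$, row bases diverge on a square block of width $q^2+r$.*

Part (a) matches (4) with ratio tending to one as $\theta,\delta\to0$, $d/r\to\infty$ and $N\to\infty$ sufficiently fast. Part (d) needs no adversarial compressor. At $\beta=0.95$ it applies with $q=83$, and for small $r$ the compressor keeps about a third of all entries.

**Corollary 1 (When $R_T$ decays).** *Let $\sigma=\zeta=0$ and $\eta_t=T^{-1/2}$. Call a parameter choice safe if $R_T\le\bar\Phi_T=O(T^{-1/2})$ on every problem satisfying the assumptions.*

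*(i) Consider row bases with $r$ fixed, as $\beta\to1$ and $\kappa\to\infty$. Put $\chi=(1-\beta)\kappa\sqrt{1-\alpha}/\alpha$. Then $\chi\le1.11$ is safe, and $\chi\ge1.43$ admits divergence. For heavy-ball momentum, $Z^t=(1-\beta)M^{t+1}$, the limiting critical value is exactly $\chi_0$.*

*(ii) Let $\alpha\le1/2$ and $\kappa^2\ge12r/\alpha$. Square-root bases are safe if $1-\beta\le\sqrt{\alpha r}/(11\kappa)$. No basis rule is safe if $1-\beta\ge16\sqrt{\alpha r}/\kappa$.*

## 5 Conclusion

At fixed momentum, the term $R_T$ can be removed from StructMuon's guarantee below a threshold on $1-\beta$, and cannot be removed above it. Square-root bases move this threshold to the best order available to any rank-$r$ rule when $r\lesssim\alpha\kappa^2$. We have not determined the exact constant for Nesterov momentum or the optimal threshold at larger ranks. The constant $C$ is not optimized, and the analysis does not cover inexact orthogonalization.

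## A Appendix

### A.1 History bases

*Proof of Proposition 1.* Put $P=KK^\top$, $S=K\Omega$ and $\widehat Z^t=Q^tSS^\top/r$. By (3), the row space of $\widehat Z^t$ lies in the range of $V^{t+1}$, and its column space lies in the range of $U^{t+1}$. Hence $\Pi_{t+1}$ fixes it. Its mean is $Q^tP=Z^t$.

The columns $y$ of $S$ are independent centered Gaussians with covariance $P$. Therefore
$$
\mathbb E\|yy^\top-P\|_F^2=(\operatorname{tr}P)^2+\|P\|_F^2\le2\|Z^t\|_*^2 .
$$
Averaging $r$ columns divides this by $r$, and multiplying by $Q^t$ does not increase it. □

### A.2 Proofs

#### A.2.1 Preliminaries

The memory update gives
$$
\widehat\Delta^t=\nabla_t+\bar\xi^t+\bar H^t-\bar H^{t+1}. \tag{5}
$$
Conditionally on everything preceding compression, it also gives
$$
\mathbb E\|H^{t+1}\|_N^2\le c^2\|(I-\Pi_t)(H^t+G^t)\|_N^2 . \tag{6}
$$
Let $w_0=1-\beta^2$ and $w_\ell=(1-\beta)\beta^{\ell+1}$ for $\ell\ge1$. Then
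$$
Z^t=\sum_{v=0}^tw_{t-v}\widehat\Delta^v=\widehat\Delta^t-(1-w_0)(M^{t+1}-M^t). \tag{7}
$$
The weights are nonincreasing and sum to one, so $\sum w_\ell^2\le1-\beta^2$.

Put $\gamma_0=w_0$ and $\gamma_\ell=w_\ell-w_{\ell-1}$. Then $\sum\gamma_\ell=0$, $\sum|\gamma_\ell|=2w_0$, and
$$
\hat\gamma(z):=\sum_\ell\gamma_\ell z^\ell=(1-\beta)(1+\beta-\beta z)\,\frac{1-z}{1-\beta z}.
$$
On the unit circle, both $|1+\beta-\beta z|$ and $|1-z|/|1-\beta z|$ are largest at $z=-1$. Thus $\max|\hat\gamma|=\Gamma$. By Parseval's identity, convolution with $\gamma$ has $\ell_2$ operator norm at most $\Gamma$.

Below, $C$ may change from line to line and depends only on $\alpha,\beta,\kappa,r$. Put
$$b_t=\|\nabla_t\|_F+\|M^t\|_F+\|H^t\|_N+\mathcal N .$$
From (5) and (6),
$$
\mathbb E\|H^{t+1}\|_N\le c\,(\mathbb E\|H^t\|_N+\mathbb E\|\nabla_t\|_F+\zeta+\sigma),
$$
$$
\mathbb E\|M^{t+1}\|_F\le\beta\,\mathbb E\|M^t\|_F+\mathbb E\|\nabla_t\|_F+\bar\sigma+\mathbb E\|H^t\|_N+\mathbb E\|H^{t+1}\|_N .
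$$
Since $c(\zeta+\sigma)+\bar\sigma\le C\mathcal N$, summing these recursions yields
$$
\sum_{t<n}\mathbb Eb_t\le C\sum_{t<n}(\mathbb E\Phi(\nabla_t)+\mathcal N). \tag{8}
$$
Also $\Phi(\nabla_{t+1}-\nabla_t)\le L\eta_t$. Together with (6), this makes all second moments below finite.

#### A.2.2 Proof of Lemma 1

Work in one block and write $Z=QP$, where $Q=\operatorname{polar}(Z)$ and $P\succeq0$. Let $(g,u,v)$ be a singular triple of $G$ with $g>0$. Put $a=Q^\top u$ and $y=u^\top Qv$. Then $\|a+v\|^2\le2+2y$, $Pa=Z^\top u$ and $\|Pv\|=\|Zv\|$. Since $P\succeq0$,
$$
u^\top Zv=a^\top Pv\le\tfrac14(a+v)^\top P(a+v)\le\sqrt{\frac{1+y}2}\sqrt{\frac{\|Z^\top u\|^2+\|Zv\|^2}2}.
$$
Let $s^2=\frac12\mathbb E(\|(Z-G)^\top u\|^2+\|(Z-G)v\|^2)$. Taking expectations and applying Cauchy–Schwarz gives $g^2\le\frac12(1+\mathbb Ey)(g^2+s^2)$. Hence
$$
g\,\mathbb Ey\ge g\,\frac{g^2-s^2}{g^2+s^2}\ge(g-s)_+-\frac s{\chi_0}.
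$$
For $g\ge s$, the last step follows from $2gs\le g^2+s^2$. For $g<s$, put $x=s^2/g^2$ and use
$$
\min_{x>1}\sqrt x\,\frac{x+1}{x-1}=\chi_0 . \tag{9}
$$
The minimizer solves $x^2-4x-1=0$, so it is $2+\sqrt5$.

Now sum over the at most $\kappa^2$ triples in all blocks. We have $\sum s^2\le e^2$, so $\sum s\le\kappa e$. Moreover,
$$\sum(g-s)_+\ge\Big(\sum(g-s)_+^2\Big)^{1/2}\ge\|G\|_F-e .$$
The lemma follows. □

#### A.2.3 Auxiliary lemmas

Fix an integer $W\ge1$ and a window $\mathcal W=\{s,\dots,s+W-1\}$. Write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$, and define
$$
\|x^t\|_{\mathcal W}=\Big(\frac1W\sum_{t\in\mathcal W}\mathbb E_s\|x^t\|_F^2\Big)^{1/2},\qquad
\varepsilon_s=LW\eta_s+\frac{b_s+\mathbb E_sb_{s+W}}{\sqrt W}.
$$
The first lemma relates descent on a window to the fluctuation of the momentum.

**Lemma 2 (Alignment on a window).** *Let $a_s=W^{-1}\sum_{t\in\mathcal W}\mathbb E_s\langle\nabla_t,Q^t\rangle$. Then*
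$$
a_s\ge\Phi(\nabla_s)-\frac\kappa W\sum_{t\in\mathcal W}\mathbb E_s\|Z^t-\nabla_s\|_F-C\varepsilon_s, \tag{10}
$$
$$
a_s\ge\|\nabla_s\|_F-(1+\kappa/\chi_0)\|Z^t-\nabla_s\|_{\mathcal W}-C\varepsilon_s . \tag{11}
$$

*Proof.* Condition on $\mathcal F_s$, and choose $t$ uniformly in $\mathcal W$, independently of the run. Let $G$ be the mean of $Z^t$. The memory and momentum differences in (5) and (7) telescope, so $\|G-\nabla_s\|_F\le C\varepsilon_s$. Replacing $\nabla_t$ by $\nabla_s$ or by $G$ in $a_s$ therefore costs at most $C\varepsilon_s$.

For (10), use $\langle\nabla_s,Q^t\rangle\ge\Phi(Z^t)-\kappa\|Z^t-\nabla_s\|_F$. By Jensen's inequality, the mean of $\Phi(Z^t)$ is at least $\Phi(G)$.

For (11), apply Lemma 1. The variance of $Z^t$ is at most its mean squared distance from $\nabla_s$. □

The next lemma bounds that fluctuation. It allows part of the memory to be set aside and treated separately.

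**Lemma 3 (Momentum fluctuation).** *For $s<v\le s+W+1$, let $Y^v$ be $H^v$ times a random scalar in $[0,1]$. Suppose square-integrable tuples $F^v$ and scalars $n_v$ satisfy*
$$
\mathbb E_s\|Y^{v+1}\|_N^2\le c^2\,\mathbb E_s\big[\|Y^v+F^v+\Lambda^v\|_N^2+\sigma^2+n_v^2\big],\qquad s<v\le s+W. \tag{12}
$$
*Put $D^t=-\sum_{v=s+1}^{t+1}\gamma_{t+1-v}(\bar H^v-\bar Y^v)$. Then, for $F\in\{0,\nabla_s\}$,*
$$
\|Z^t-\nabla_s-D^t\|_{\mathcal W}\le\mathcal N+\mu\big(\|F^{t+1}\|_{\mathcal W}+\|F^{t+1}-F\|_{\mathcal W}+\sqrt\alpha\,\|n_{t+1}\|_{\mathcal W}\big)+C\varepsilon_s .
$$

*Proof.* In any inner product space,
$$
c^2\|x+y\|^2=\|x\|^2-\alpha\Big\|x-\frac{c^2}\alpha y\Big\|^2+\frac{c^2}\alpha\|y\|^2 . \tag{13}
$$
Apply this with $x=Y^v$ and $y=F^v+\Lambda^v$. Since $\bar\Lambda^v=0$, we have $\|y\|_N^2\le\|F^v\|_F^2+\zeta^2$. Averaging over workers can only decrease the middle norm. Thus (12) implies
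$$
\alpha\,\mathbb E_s\Big\|\bar Y^v-\frac{c^2}\alpha F^v\Big\|_F^2\le\mathbb E_s\Big[\|Y^v\|_N^2-\|Y^{v+1}\|_N^2+\frac{c^2}\alpha\big(\|F^v\|_F^2+\zeta^2+\alpha\sigma^2+\alpha n_v^2\big)\Big].
$$
Sum over $v$, noting that $\mathbb E_s\|Y^{s+1}\|_N^2\le Cb_s^2$ by (6). With $m=c^2F/\alpha$, taking square roots and using the triangle inequality gives
$$
\|\bar Y^{t+1}-m\|_{\mathcal W}\le\frac c\alpha\Big(\sqrt{\zeta^2+\alpha\sigma^2}+\|F^{t+1}\|_{\mathcal W}+\|F^{t+1}-F\|_{\mathcal W}+\sqrt\alpha\|n_{t+1}\|_{\mathcal W}\Big)+C\varepsilon_s . \tag{14}
$$
Summation by parts in (5) and (7) gives, for $t\in\mathcal W$,
$$
\begin{aligned}
Z^t-\nabla_s-D^t={}&\sum_{v=s}^tw_{t-v}\bar\xi^v-\sum_{v=s+1}^{t+1}\gamma_{t+1-v}(\bar Y^v-m)+\sum_{v=s}^tw_{t-v}(\nabla_v-\nabla_s)\\
&+w_{t-s+1}M^s+w_{t-s}(\bar H^s-m)-\Big(\sum_{\ell>t-s}w_\ell\Big)\nabla_s .
\end{aligned}
$$
We bound the window norm of each piece:

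- The first sum contributes at most $\sqrt{1-\beta^2}\,\bar\sigma$, by orthogonality of martingale differences.
- The second contributes at most $\Gamma$ times (14).
- The third contributes at most $LW\eta_s$.
- The last line has norm at most $C\beta^{t-s}b_s$, so it contributes at most $Cb_s/\sqrt W$.

Adding these proves the lemma. □

#### A.2.4 Proof of Theorem 1

Put $o_t=\mathbb E\|(I-\Pi_t)\nabla_t\|_F$. In each case we establish
$$
\mathbb E\Phi(\nabla_s)\le C_1\mathbb Ea_s+A\mathcal N+\frac{A'}W\sum_{t\in\mathcal W}o_t+C\,\mathbb E\varepsilon_s, \tag{15}
$$
where $C_1>0$ does not depend on $s$ or $W$. In (a), $(A,A')=(\kappa,\kappa\lambda)$. In (b) and (c), $(A,A')=(\kappa/(1-\theta),0)$.

*Part (a).* We split $H^v=Y^v+P^v$, starting from $Y^s=H^s$ and $P^s=0$. Given the split at time $v$, put
$$
p=\|(I-\Pi_v)(Y^v+\Lambda^v+\xi^v)\|_N,\qquad p'=\|(I-\Pi_v)(P^v+\nabla_v)\|_N .
$$
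Set $Y^{v+1}=\frac p{p+p'}H^{v+1}$ and $P^{v+1}=\frac{p'}{p+p'}H^{v+1}$. If $p+p'=0$, then $H^{v+1}=0$ almost surely, and both parts are zero.

The numbers $p,p'$ are determined before compression. By (6), the conditional second moments of the two parts are at most $c^2p^2$ and $c^2p'^2$. Hence (12) holds with $F^v=0$ and $n_v=0$, and
$$\mathbb E\|P^{v+1}\|_N\le c\,(\mathbb E\|P^v\|_N+o_v).$$
It follows that
$$
\sum_{t\in\mathcal W}\mathbb E\|D^t\|_F\le2w_0\sum_{t\in\mathcal W}\mathbb E\|P^{t+1}\|_N\le\lambda\sum_{t\in\mathcal W}o_t .
$$
Lemma 3 with $F=0$, inserted into (10), gives (15).

*Part (b).* Dropping $I-\Pi_v$ in (6) gives (12) with $Y=H$, $F^v=\nabla_v$ and $n_v=0$. Put $e=\|Z^t-\nabla_s\|_{\mathcal W}$. Lemma 3 with $F=\nabla_s$ yields $e\le\mathcal N+\mu\|\nabla_s\|_F+C\varepsilon_s$. Lemma 2 then gives
$$
a_s\ge\Phi(\nabla_s)-\kappa\mathcal N-\kappa\mu\|\nabla_s\|_F-C\varepsilon_s,
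$$
$$
a_s\ge(1-\theta)\|\nabla_s\|_F-(1+\kappa/\chi_0)\mathcal N-C\varepsilon_s .
$$
Add $\kappa\mu/(1-\theta)$ times the second inequality to the first. The Frobenius norms cancel, and (15) follows.

*Part (c).* By Proposition 1, subtracting $\widehat Z^{v-1}$ does not change the residual. With $F^v=\nabla_v-Z^{v-1}$,
$$
(I-\Pi_v)(H^v+G^v)=(I-\Pi_v)\big(H^v+F^v+\Lambda^v+(Z^{v-1}-\widehat Z^{v-1})+\xi^v\big).
$$
The first three terms are determined before the sketch is drawn. The fourth is centered over the sketch, and the fifth is centered given $\mathcal F_v$. Dropping the projector therefore gives (12) with $Y=H$ and $n_v^2=2\Phi(Z^{v-1})^2/r$.

With $e$ as in part (b),
$$\|F^{t+1}\|_{\mathcal W}\le e+LW\eta_s,\qquad \|n_{t+1}\|_{\mathcal W}\le\sqrt{2/r}\,(\Phi(\nabla_s)+\kappa e).$$
Put $\theta_1=\mu\kappa\sqrt{2\alpha/r}$, so that $\theta=2\mu+2\theta_1$. Lemma 3 with $F=0$ gives
$$
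(1-2\mu-\theta_1)\,\kappa e\le\kappa\mathcal N+\theta_1\Phi(\nabla_s)+C\varepsilon_s .
$$
Combining this with (10),
$$(1-2\mu-\theta_1)\,a_s\ge(1-\theta)\Phi(\nabla_s)-\kappa\mathcal N-C\varepsilon_s,$$
which proves (15).

*Summation.* Let $x_t=\mathbb E\langle\nabla_t,Q^t\rangle$, and let $C_W$ denote constants that may also depend on $W$. For $n\ge1$, put $B_n=\Phi(\nabla_0)+\mathcal N+L\sum_{t<n}\eta_t$.

For $t\le n+W$, each of $\mathbb E\Phi(\nabla_t)$, $|x_t|$ and $o_t$ is at most $C_WB_n$. Shifting a sum of these terms over $t<n$ by at most $W$ indices thus changes it by at most $C_WB_n$. Summing (15) over $s<n$ and using (8), we obtain
$$
\sum_{t<n}\Big[\Big(1-\frac C{\sqrt W}\Big)\mathbb E\Phi(\nabla_t)-C_1x_t-\Big(A+\frac C{\sqrt W}\Big)\mathcal N-A'o_t\Big]\le C_WB_n .
$$
Multiply by $\eta_{n-1}-\eta_n\ge0$ for $n<T$, and by $\eta_{T-1}$ for $n=T$. After adding, the $t$-th bracket has weight $\eta_t$, and the right side is at most $C_WH_T\mathcal E_T$. Smoothness gives
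$$\sum_{t<T}\eta_tx_t\le f(X^0)-f^\star+\frac L2\sum_{t<T}\eta_t^2 .$$
Therefore
$$
(1-C/\sqrt W)\,\bar\Phi_T\le(A+C/\sqrt W)\,\mathcal N+A'R_T+C_W\mathcal E_T .
$$
Choosing $W$ large enough proves all three parts. □

#### A.2.5 Proof of Theorem 2

**Reduction to a constant gradient.** Suppose that running the algorithm with constant true gradient $G\ne0$ gives $\langle G,Q^t\rangle\le-\omega\le0$ for all $t\ge t_0$, with $t_0$ deterministic. These directions do not depend on the stepsizes.

Take $f(X)=\psi(\langle G,X\rangle)$, where $\psi(u)=u^2/2$ for $|u|\le1$ and $\psi(u)=|u|-1/2$ otherwise. This function is convex, smooth and nonnegative. Start from $\langle G,X^0\rangle=1+t_0\|G\|_*$. For stepsizes in $(0,1]$, induction gives $\langle G,X^t\rangle\ge1$ and $\nabla_t=G$ for all $t$. If $\omega>0$ and $H_T\to\infty$, then $f(X^T)\to\infty$.

For row bases, we place the construction in the rows outside $\mathcal I$ and the columns after the first $r$. Then $V^t=\operatorname{qf}(0)$ at all times, so every core vanishes and $R_T=\|G\|_F$.

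**A prescribed memory for parts (a)–(c).** We use diagonal matrices with $j$ leading entries and $d$ tail entries. The leading entries of $G$ equal $j^{-1/2}$, and its tail entries equal $g>0$.

Part (a) has two further diagonal positions, with unit matrices $E_1,E_2$. Half the workers have objective $f+\zeta\langle E_1,\cdot\rangle$, and half have $f-\zeta\langle E_1,\cdot\rangle$. Their noise is $\pm\sigma E_2$, with independent fair signs.

Fix $0<c'\le c$ and put $\alpha'=1-c'^2$. Let $h$ be a real periodic sequence with mean zero and period dividing $d$. Let $O^t$ have $i$-th tail entry $h_{t+i}$ and zeros elsewhere. Its norm does not depend on $t$, and it is orthogonal to $G$. Assume
$$
d\cdot\operatorname{mean}(h^2)\le(c'/\alpha')^2\big(\|G\|_F^2+\zeta^2+\alpha'\sigma^2\big). \tag{16}
$$
Define
$$
S_\pm^t=\frac{c'^2}{\alpha'}(G\pm\zeta E_1)+O^t,\qquad H_\pm^t=(1-(c')^t)\,S_\pm^t .
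$$
The norm $\rho=\|S_\pm^t\|_F$ is constant. For a worker of the corresponding sign, (16) and identity (13) with $c',\alpha'$ give $c'\|S_\pm^t+G_i^t\|_F\ge\rho$. By the triangle inequality,
$$
c'\|H_\pm^t+G_i^t\|_F\ge(1-(c')^{t+1})\rho=\|H_\pm^{t+1}\|_F . \tag{17}
$$
Define $\mathcal C_t(R)=R-H_\pm^{t+1}$ if $\|H_\pm^{t+1}\|_F\le c\|R\|_F$, and $\mathcal C_t(R)=R$ otherwise. The sign is that of $\langle R,E_1\rangle$, and is irrelevant when $\zeta=0$. This compressor satisfies Assumption 1 on every input.

By (17) and induction, the memories equal $H_\pm^t$, provided that
$$
c\,\|(I-\Pi_t)\Delta_i^t\|_F\ge c'\|\Delta_i^t\|_F . \tag{18}
$$
For row bases, (18) holds with $c'=c$ because the cores vanish.

By (5) and (7), $Z^t$ is then diagonal. Its leading entries tend to $j^{-1/2}$. Its $i$-th tail entry is $g+e_{t+i}+o(1)$, where
$$e_t=-\sum_\ell\gamma_\ell h_{t+1-\ell}.$$
These entries are deterministic. Since $z=1$ is the only zero of $\hat\gamma$ on the unit circle, every periodic $e$ with mean zero arises from some $h$ of the same period.

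*Part (a).* Take $j=0$ and $g=\mu\sqrt{(\zeta^2+\alpha\sigma^2)/d}$. Let $h$ alternate in sign, with equality in (16). Then $e$ alternates with amplitude $\Gamma|h_0|>g$. Eventually exactly half the tail entries of $Z^t$ are negative, so $\langle G,Q^t\rangle=0$. The reduction gives $\bar\Phi_T=dg$, as claimed.

*Part (b).* Let $e$ repeat $g'(3,-1,-1,-1)$, with $g'>g$. Its Fourier coefficients at the three nontrivial fourth roots of unity all equal $g'$. Hence
$$
\operatorname{mean}(h^2)=g'^2\Big(\frac2{|\hat\gamma(\mathrm i)|^2}+\frac1{\Gamma^2}\Big)=\frac{g'^2\tau_\beta^2}{(1-\beta)^2}.
$$
Eventually three quarters of the tail entries are negative, so $\langle G,Q^t\rangle=\sqrt j-gd/2$. For $j\ge1$ we have $\|G\|_F\ge1$. We can therefore choose $g'>g>2\sqrt j/d$ subject to (16) whenever
$$
(1-\beta)\sqrt d\,c'/\alpha'>2\tau_\beta\sqrt j . \tag{19}
$$
Taking $j=1$ and $c'=c$ proves (b).

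*Part (c).* Use the same pattern without padding, with $j=\lceil r/\alpha\rceil\le2r/\alpha$ and $c'=1-\alpha$. Since $d\ge4j$, the largest magnitude on the diagonal of $\Delta_i^t$ occurs at least $j$ times. For any bases, therefore,
$$
\|\Pi_t\Delta_i^t\|_F^2\le r\|\Delta_i^t\|_{2\to2}^2\le\frac rj\|\Delta_i^t\|_F^2\le\alpha\|\Delta_i^t\|_F^2 .
$$
This proves (18). The same estimate for $G$ gives $R_T\ge c\|G\|_F$.

Finally, $c'/\alpha'\ge1/(4\alpha)$ and $2\tau_\beta\sqrt j\le\sqrt{10r/\alpha}$. Thus (19) follows from $13>4\sqrt{10}$.

*Part (d).* Index rows and columns by the $n=q^2$ points of the affine plane over $\mathbb F_q$. Divide its $q+1$ parallel classes into three equal groups. For $p\in\{0,1,2\}$, let $A_p$ be the indicator matrix of pairs of distinct points whose line belongs to group $p$. Each $A_p$ has $n(n-1)/3$ nonzero entries.

We recall the classical spectrum of these matrices. For a parallel class $\pi$, let $J_\pi$ indicate pairs of points on a common line of $\pi$, including equal points. Then $J_\pi/q$ is an orthogonal projector of rank $q$, and $J_\pi J_{\pi'}=\mathbf 1\mathbf 1^\top$ for $\pi\ne\pi'$. Since $A_p$ is the sum of $J_\pi-I$ over group $p$, the space $\mathbf 1^\perp$ splits orthogonally into spaces $\mathcal V_0,\mathcal V_1,\mathcal V_2$ of dimension $(n-1)/3$. On $\mathcal V_{p'}$, the matrix $A_p$ has eigenvalue $q\,1_{\{p=p'\}}-(q+1)/3$.

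Take $G=5I+\sum_p(1-p\epsilon)A_p$ with small $\epsilon>0$. Note that $k=n+n(n-1)/3$. By induction, at time $t$ Top-$k$ selects the diagonal and the support of $A_{t\bmod3}$, with no tie at the cutoff. From $t=2$ on, the selected group has accumulated three gradients.

Up to an error that vanishes as $t\to\infty$ and $\epsilon\to0$, and with indices modulo three,
$$
Z^t=5I+\sum_{p=0}^2z_pA_{t-p},\qquad z_p=3\sum_{\ell\equiv p}w_\ell .
$$
This matrix is positive on $\mathbf 1$. Since $\sum z_p=3$, its eigenvalue on $\mathcal V_{t-p}$ is $4+q(z_p-1)$. Now $z_2=\beta z_1\le z_1$, and
$$
1-z_1=\frac{(1-\beta)(1+2\beta)}{1+\beta+\beta^2}\ge1-\beta>\frac4q .
$$
The eigenvalue is thus negative for $p=1,2$ and positive for $p=0$.

At $\epsilon=0$ we have $G=4I+\mathbf 1\mathbf 1^\top$, and this sign pattern gives
$$
\langle G,Q^t\rangle=(n+4)-\frac{4(n-1)}3=\frac{16-n}3<0 .
$$
All signs are strict, so the alignment stays below a negative constant for small $\epsilon>0$ and all large $t$. The reduction completes the proof. □

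#### A.2.6 Proof of Corollary 1

Here $\mathcal N=0$, so a parameter choice is safe whenever $\theta<1$ in Theorem 1. The examples of Theorem 2 may be padded with zeros to reach a given width.

*(i)* In Theorem 1(b), $\theta\le3\chi(1/\kappa+1/\chi_0)$, and $\chi_0/3>1.11$. In Theorem 2(b), we may take $d/\kappa^2\to1$, and $2\tau_\beta\to2\sqrt{23/45}<1.43$.

For heavy-ball momentum, $w_\ell=(1-\beta)\beta^\ell$ and $\hat\gamma(z)=(1-\beta)(1-z)/(1-\beta z)$. Identity (7) and the proof of Theorem 1 remain valid with $\Gamma=2(1-\beta)/(1+\beta)$. Hence $\theta=(1+o(1))\chi/\chi_0$, and every fixed $\chi<\chi_0$ is eventually safe.

For $\chi>\chi_0$, use (9) to choose a rational $x>1$ with $\sqrt x\,(x+1)/(x-1)<\chi$. In the construction of Appendix A.2.5, take $j=1$ and $c'=c$. Let the periodic sequence $e$ equal $-g'$ on a fraction $x/(1+x)$ of the steps and $xg'$ on the others. It has mean zero and mean square $xg'^2$.

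At each of its finitely many nonzero frequencies, $|\hat\gamma|/(1-\beta)\to1$. Thus $\operatorname{mean}(h^2)=(1+o(1))\,xg'^2/(1-\beta)^2$. Condition (16) then permits $g'>g>(x+1)/((x-1)d)$. The eventual alignment is $1-gd(x-1)/(x+1)<0$, which gives divergence.

*(ii)* Here $\kappa\sqrt{2\alpha/r}>4$ and $\mu\le3(1-\beta)/\alpha$. In Theorem 1(c), this gives $\theta<11(1-\beta)\kappa/\sqrt{\alpha r}$, which proves safety.

For the converse, let $d$ be the largest multiple of four not exceeding $\kappa^2-\lceil r/\alpha\rceil$. Then $d\ge3\kappa^2/4\ge8r/\alpha$. Since $16\sqrt{3/4}>13$, Theorem 2(c) applies. □
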